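# Limits of dead-beat model predictive control with the origin on the constraint boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the constrained dead-beat model predictive control (MPC) of Zhu (2022) extends when the convex constraints of a controllable single-input system contain the origin, but not necessarily in their interior. For every dimension $n\ge4$, an example is constructed in which a feasible state can be steered to the origin in $n+4$ steps, but no convex dead-beat MPC ever brings it there. This covers every fixed horizon $N\ge n$, every fixed convex terminal set containing the origin, and every convex cost, possibly time-varying, that prefers the linear dead-beat plan to plans with a different first input. Dimension four is the least possible. For $n\le2$, every weight from the dead-beat Lyapunov equation gives finite-time convergence. For $n=3$ such a weight can fail, but it suffices to change it at three instants, in a way that depends on the initial state. For polyhedral constraints with the origin on the boundary, one quadratic weight and the maximal terminal set make the scheme exactly time-optimal in every dimension.

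**Keywords:** Model predictive control; dead-beat control; linear systems; one-sided constraints; minimum-time control

## 1. Introduction

A dead-beat controller brings the state of a discrete-time system exactly to zero in finitely many steps. For a controllable system without constraints, a linear gain does this [2]. With constraints, one can pass through the nested sets of states that can be nulled in a given number of steps [3], at the price of a target set that changes with the state.

Zhu [1] obtains dead-beat control from one fixed optimization. The horizon equals the system dimension, and only the terminal state is penalized, with a weight given by a Lyapunov equation. The approach is developed further in [4], and in [5] the terminal cost is replaced by a sum of stage costs over a longer horizon. Finite-time convergence can also be obtained from nonsmooth costs, such as 1-norms [6] or distances to a target set [7]. Exponentially weighted 1-norms give minimum-time motion through an exact penalty [8].

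The constraint sets in [1] are assumed only to be convex and to contain the origin. The finite-time argument, however, uses a neighborhood of the origin in which the constraints are inactive. There is no such neighborhood for a one-sided actuator, or for a set-point placed on a constraint. Asymptotic regulation in this situation is studied in [9, 10]. We are not aware of results that decide whether a fixed-horizon dead-beat design survives there.

It is known that an exact penalty can fail when constraints are tangent [11]. One such failure only delays the arrival at the origin. We construct constraints in which each failure creates the next one, whatever the cost. The *main contributions* are:

1. for every $n\ge4$, a feasible state from which no convex dead-beat MPC, as defined in Section 2, reaches the origin (Theorem 1);
2. a proof that no such state exists for $n\le3$ (Theorems 2 and 3);
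3. for polyhedral constraints with the origin on the boundary, a weight that makes the quadratic program of [1] exactly time-optimal (Theorem 4).

Together with the example in Section 6, these results settle the finite-time assertion of [1, Theorem 4] without an interior-point assumption. For weights from the dead-beat Lyapunov equation, it holds for all closed convex constraints containing the origin if and only if $n\le2$.

## 2. Problem formulation

The plant is
$$x(k+1)=Ax(k)+Bu(k),\qquad x\in\mathbb R^n,\quad u\in\mathbb R, \tag{1}$$
with $(A,B)$ controllable. The constraints are
$$x\in\mathcal X,\qquad u\in\mathcal U, \tag{2}$$
where both sets are closed, convex and contain the origin.

Except in Section 6, we use controllable canonical coordinates. A trajectory is then a scalar sequence $y$, with
$$x(k)=(y_k,\dots,y_{k+n-1}),\qquad u(k)=y_{k+n}+a_{n-1}y_{k+n-1}+\dots+a_0y_k .$$
The linear dead-beat law $u=-K_{db}x$ sets $y_{k+n}=0$. Hence $A_{db}=A-BK_{db}$ maps $(x_1,\dots,x_n)$ to $(x_2,\dots,x_n,0)$.

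For a horizon $N\ge n$, a *plan* is the vector $v\in\mathbb R^N$ with
$$v_i=u(i-1|k)+K_{db}x(i-1|k),$$
that is, the prediction of $y_{k+n},\dots,y_{k+n+N-1}$. The linear dead-beat law corresponds to $v=0$. At time $k$, the controller solves
$$\min_v J_k(v)\quad\text{s.t.}\quad x(i|k)\in\mathcal X,\ \ u(i-1|k)\in\mathcal U\ \ (1\le i\le N),\quad x(N|k)\in\mathcal X_f, \tag{3}$$
and applies the first input of a minimizer $v(k)$. The set of feasible plans at the state $x$ is denoted by $\Pi(x)$.

**Definition 1.** The controller (3) is a *convex dead-beat MPC* if $N\ge n$ and the convex set $\mathcal X_f\ni0$ are fixed, and each $J_k:\mathbb R^N\to\mathbb R$ is convex and satisfies
$$J_k(0)<J_k(v)\quad\text{whenever }v_1\ne0. \tag{4}$$
The cost may depend in any way on the time and on the present and past states.

The scheme of [1], called here the *terminal-cost MPC*, is the case $N=n$ and $J_k(v)=v^TPv$ with $P>0$. In this case $x(n|k)=v$. Its terminal set is closed, convex, contains the origin, and satisfies
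$$\mathcal X_f\subset\mathcal X,\qquad -K_{db}\mathcal X_f\subset\mathcal U,\qquad A_{db}\mathcal X_f\subset\mathcal X_f. \tag{5}$$
The largest such set is
$$\mathcal O=\{x:\ A_{db}^ix\in\mathcal X,\ -K_{db}A_{db}^ix\in\mathcal U,\ 0\le i<n\}.$$
We call $P$ a *Lyapunov weight* if
$$A_{db}^TPA_{db}-P=-Q-K_{db}^TRK_{db} \tag{6}$$
for some $Q>0$ and $R>0$. Since $R$ can be small, this is equivalent to $P-A_{db}^TPA_{db}>0$.

We use three facts about the terminal-cost MPC, all from the argument in [1].

- **(F1)** If $v$ is feasible and its first input is applied, then $A_{db}v$ is feasible at the next step.
- **(F2)** For a Lyapunov weight, the optimal cost falls by at least $v(k)^TQv(k)$ at each step. Hence $v(k)\to0$ and $x(k)\to0$.
- **(F3)** Once the zero plan is feasible, it stays optimal for every $P>0$, and the state is zero after at most $n$ further steps.

The question is whether the origin is reached in finite time.

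**Remark 1.** If the origin is interior to $\mathcal X\times\mathcal U$, then (F2) and (F3) give the affirmative answer of [1]. That paper allows any stabilizing gain in the Lyapunov equation, but its decrease argument uses $K_{db}$, so we use $K_{db}$ in (6). Theorem 1 applies to all $P>0$.

## 3. An obstruction in dimension four and higher

Write $s_+=\max(s,0)$. A string of numbers $y_t$ is *admissible* if the following inequalities hold whenever all their entries belong to the string:
$$0\le y_t\le6, \tag{7a}$$
$$y_{t+3}\le y_t, \tag{7b}$$
$$y_{t+3}\ge(y_{t+1}-y_t-y_{t+2})_+^2, \tag{7c}$$
$$y_{t+4}-2y_{t+3}\ge3(y_{t+1}-2y_t). \tag{7d}$$
Let $\mathcal X$ be the set of admissible strings of length $n$. It is compact, convex and contains the origin. It has nonempty interior, since $y_t=1-\epsilon t$ satisfies (7) strictly for small $\epsilon>0$. Let $x^\circ$ consist of the last $n$ entries of the periodic string
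$$\dots,3,6,2,3,6,2,3,6 .$$

The plant is chosen as follows.

- For $n=4$, take the characteristic polynomial $(z-2)(z^3-3)$ and $\mathcal U=[0,42]$. Then $u\ge0$ is (7d), and $u\le42$ follows from (7a).
- For $n\ge5$, take *any* controllable plant and any $\mathcal U$ with zero in its interior. Multiply $\mathcal X$ and $x^\circ$ by a positive factor so small that the state constraints imply the input constraint. After a change of units, this factor equals one.

In both cases, a plan $v$ is feasible at $x\in\mathcal X$ exactly when the concatenation $(x,v)$ is admissible and the terminal constraint holds.

The mechanism is as follows. After two entries $p,2p$, the string can stop only if the next entry is at least $p$. Lowering that entry to $p-s$ gains order $s$ in the cost. By (7c), it forces a new pair $p',2p'$, but only of size $s^2$. The optimizer always accepts this exchange, and faces the same choice three steps later.

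**Theorem 1.** *Consider the above system and constraints, with $n\ge4$ and $x(0)=x^\circ$. Then:*

1. *$x^\circ$ can be steered to the origin in $n+4$ steps within the constraints, and the terminal-cost MPC with $\mathcal X_f=\mathcal O$ is feasible at all times;*
2. *for every convex dead-beat MPC that is feasible at $x^\circ$, and every choice of minimizers, $x(k)\ne0$ for as long as the closed loop is defined.*

***Proof.*** 1) Continue $x^\circ$ by $2,1,2,1,0,0,\dots$. Conditions (7a) and (7b) are immediate. The quantity $y_{t+1}-y_t-y_{t+2}$ is positive only for the triple $(3,6,2)$. There it equals $1$ and the next entry is $3$ or $1$, so (7c) holds.

Along the three residue classes of $t$ modulo 3, the differences $y_{t+1}-2y_t$ are
$$(\dots,0,0,\dots),\qquad(\dots,-10,-10,-3,0,\dots),\qquad(\dots,-1,-1,-3,-2,0,\dots).$$
Each term is at least three times its predecessor, which is (7d). Thus the continuation is admissible and gives $x(n+4)=0$. Since $n\ge4$, its first $n$ entries form a feasible plan for $\mathcal X_f=\mathcal O$. Feasibility at later times follows from (F1).

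2) Fix a plan $w\in\Pi(x^\circ)$ of the given controller. The last entries of $x^\circ$ are $2,3,6$, so (7) gives
$$w\ge0,\qquad w_1\le2,\qquad w_2\ge(3-w_1)^2\ge1,\qquad w_3\ge2w_2. \tag{8}$$

*Claim.* Suppose that $x\in\mathcal X$ ends with $(r,b,p,2p)$, where $p>0$ and $b<r$. Then every optimal plan $v$ at $x$ has $v_1<p$.

Assume that $v_1\ge p$. By (7b), $b\ge v_1\ge p$ and $r\ge2p$.

Consider first the constraints that involve no entry of $x$. Since $N\ge n$, they include the terminal constraint. They define a fixed convex set that contains $0$ and $w$, and hence $\tau w$ for all $\tau\in[0,1]$.

The constraints involving both $x$ and the plan are
$$v_2\ge(p-v_1)_+^2 \tag{9}$$
and
$$\begin{aligned}
&v_1\le b,\qquad v_2\le p,\qquad v_3\le2p,\\
&v_1-4p\ge3(b-2r),\qquad v_2-2v_1\ge3(p-2b),\qquad v_4-2v_3\ge3(v_1-4p),\\
&v_1\ge0,\qquad v_3\ge(v_1-2p-v_2)_+^2,\qquad v_3\ge2v_2 .
\end{aligned} \tag{10}$$
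The first two lines of (10) hold strictly at the zero plan, because $b\ge p>0$ and $6r-3b-4p>r$. By (8), the third line holds at $\tau w$ for small $\tau>0$. So, for small $\tau>0$, the plan $\tau w$ satisfies every constraint except possibly (9).

For small $s>0$, put
$$v^s=(1-s)v+s\,(sp^2w).$$
By convexity, $v^s$ satisfies every constraint other than (9). It also satisfies (9), since $v^s_1\ge(1-s)p$ and $w_2\ge1$ give
$$(p-v_1^s)_+^2\le s^2p^2\le v_2^s .$$
Thus $v^s$ is feasible. As $s\to0$, we have $J_k(sp^2w)\to J_k(0)$, and $J_k(0)<J_k(v)$ by (4). Therefore
$$J_k(v^s)\le(1-s)J_k(v)+sJ_k(sp^2w)<J_k(v)$$
for small $s$. This contradicts optimality and proves the claim.

The closed-loop string is admissible. Starting from the last four entries of $x^\circ$, write it as
$$q_{-1},b_{-1},\ p_0,q_0,b_0,\ p_1,q_1,b_1,\ \dots,$$
so that $(q_{-1},b_{-1},p_0,q_0)=(6,2,3,6)$. We show by induction that, for every $j\ge0$,
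$$q_j>2p_j,\qquad\text{or}\qquad q_j=2p_j>0\ \text{ and }\ b_{j-1}<q_{j-1}. \tag{11}$$
The second alternative holds for $j=0$. If the first holds for $j$, it holds for $j+1$ by (7d).

If the second holds for $j$, the claim gives $b_j<p_j<q_j$. Then (7c) gives $p_{j+1}\ge(p_j-b_j)^2>0$, and (7d) gives $q_{j+1}\ge2p_{j+1}$. So (11) holds for $j+1$.

Hence every $q_j$ is positive. Each state contains some $q_j$ among its last three entries, so no state is zero. $\square$

**Remark 2.** Theorem 1 covers every tuning of [1], and every norm of $x(n|k)$ used as a terminal cost. It also covers any finite sum of nonnegative convex stage costs that starts at step $n$, if these costs vanish at the origin and the first is positive definite in the state. Another example is $\sum_i\gamma^i\|x(i|k)\|_1$, with $\gamma>0$, in canonical coordinates. A terminal equality constraint is allowed. The theorem does not cover shrinking horizons, state-dependent terminal sets, tightened stage constraints, or costs that are nonconvex or violate (4).

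## 4. Dead-beat MPC in dimension at most three

### 4.1. Dimensions one and two

In these dimensions no interior point is needed.

**Theorem 2.** *Consider (1)–(2) with $n\le2$, controlled by the terminal-cost MPC with any Lyapunov weight. If the optimization is initially feasible, then the state reaches the origin in finite time and stays there.*

***Proof.*** By (F3), it suffices to show that $v(k)=0$ for some $k$. For $n=1$ this follows from (F1), since $A_{db}=0$.

Let $n=2$, and define the convex set
$$\mathcal Z=\{(\alpha,\beta,\zeta):\ (\beta,\zeta)\in\mathcal X,\ a_0\alpha+a_1\beta+\zeta\in\mathcal U\}.$$
A plan is feasible at time $k$ exactly when
$$(y_k,y_{k+1},v_1)\in\mathcal Z,\qquad(y_{k+1},v_1,v_2)\in\mathcal Z,\qquad v\in\mathcal X_f. \tag{12}$$
By (5), the points $(v_1,v_2,0)$ and $(v_2,0,0)$ then lie in $\mathcal Z$ as well.

Write $v(k)=(y_{k+2},w_k)$, and suppose that $v(k)\ne0$ for all $k$. By (F1), $w_k\ne0$ for all $k$. The interval $I=\{\alpha:(\alpha,0,0)\in\mathcal Z\}$ contains $0$ and every $w_k$.

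Suppose first that $y_{k+2}\in I$ for some $k$. At time $k+1$, the last two conditions in (12) hold for the zero plan, and hence for $\theta v(k+1)$ with $0\le\theta<1$. By optimality, all these plans violate the first condition. So $y_{k+3}$ is the point nearest to zero in the interval $\{\zeta:(y_{k+1},y_{k+2},\zeta)\in\mathcal Z\}$. This interval contains $w_k$, so $y_{k+3}=\tau w_k$ with $0<\tau\le1$. It follows that $y_{k+3}\in I$ and
$$(y_{k+2},y_{k+3},0)=\tau(y_{k+2},w_k,0)+(1-\tau)(y_{k+2},0,0)\in\mathcal Z .$$
The zero plan is then feasible at time $k+2$, a contradiction.

Thus $y_k\notin I$ for all $k\ge2$. Changing all signs if necessary, assume that $w_0>0$. Since $y_k\to0$ by (F2), the interval $I$ has no negative point, and $y_k<0$ for all large $k$. In particular, every $w_k$ is positive.

For large $k$, the points $(y_{k+1},y_{k+2},w_k)$ and $(y_{k+1},y_{k+2},y_{k+3})$ of $\mathcal Z$ have last entries of opposite signs. Hence $(y_{k+1},y_{k+2},0)\in\mathcal Z$. This point and $(y_{k+2},w_k,0)$ have negative first entries and second entries of opposite signs. A convex combination of them gives a negative point of $I$, again a contradiction. $\square$

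### 4.2. Dimension three

Theorem 2 fails for $n=3$, as Section 6 shows. However, the failure can be removed by changing the weight. Since Definition 1 allows this, the dimension in Theorem 1 cannot be lowered.

**Theorem 3.** *Consider (1)–(2) with $n=3$, and let $P$ be a Lyapunov weight. For every initial state at which the terminal-cost MPC is feasible, there are weights $P_k>0$ such that the costs $v^TP_kv$ bring the state to the origin in finite time and keep it there. All but at most three of the $P_k$ equal $P$.*

***Proof.*** Call $v\in\Pi(x)$ *selectable* if it minimizes some positive definite quadratic form over $\Pi(x)$. A feasible zero plan is selectable. So is any feasible $v$ for which some vector $g$ satisfies
$$g^Tv'\ge g^Tv>0\qquad\text{for all }v'\in\Pi(x). \tag{13}$$
Indeed, one can take the form $(g^Tv')^2+\operatorname{dist}(v',\mathbb Rv)^2$.

The *least multiple* of a feasible plan $v$ is $\theta v$, where $\theta$ is the least number in $[0,1]$ with $\theta v\in\Pi(x)$. Put
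$$\Sigma(\eta)=\{(\alpha,\beta):(\eta,\alpha,\beta)\in\mathcal X\}.$$
We say that $\Sigma(\eta)$ *crosses* a line if it has points strictly on both sides of it.

*Step 1.* Let $\eta$ be the last entry of $x$, and let $v\in\Pi(x)$. We show that the least multiple of $v$ is selectable in either of two cases:

- $0\in\Sigma(\eta)$;
- $(v_1,v_2)\ne0$, and $\Sigma(\eta)$ crosses the line $\mathbb R(v_1,v_2)$.

Assume that $\theta>0$. Then one of the constraints excludes $\theta'v$ for all $\theta'\in[0,\theta)$. It is not a constraint on $x(3|k)$, since these hold at zero. Each input constraint, and also $x(1|k)\in\mathcal X$, confines a scalar affine function of the plan to an interval. If one of these is responsible, its linear part gives (13), up to sign.

The remaining constraint is $(v_1,v_2)\in\Sigma(\eta)$. It can be responsible only if $0\notin\Sigma(\eta)$. Choose $g\in\mathbb R^2\setminus\{0\}$ separating $\Sigma(\eta)$ from the segment $[0,\theta)(v_1,v_2)$, with the larger values on $\Sigma(\eta)$. Then $g^T(v_1,v_2)\ge0$. Equality would put $\Sigma(\eta)$ on one side of the line $\mathbb R(v_1,v_2)$. Hence the inequality is strict, and $(g,0)$ gives (13) for $\theta v$.

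*Step 2.* Let $I$ be the set of $\eta$ with $0\in\Sigma(\eta)$. Let $I_1$ and $I_2$ be the sets of $\eta$ for which $\Sigma(\eta)$ meets the first and the second coordinate axis, respectively. These are intervals containing zero. Choose $\delta>0$ such that none of them has a nonzero endpoint in $[-\delta,\delta]$.

We may assume that $v(0)\ne0$ and, changing all signs if necessary, that its last nonzero entry $c$ is positive. By (5), $c$ occurs as a second and as a third entry of points of $\mathcal X$, and $(c,0,0)\in\mathcal X$. Thus $[0,\delta]\subset I$.

Let $\eta\in[-\delta,\delta]\setminus I$ be the first entry of a feasible plan. We show that $\Sigma(\eta)$ crosses each coordinate axis that it meets.

The number $\eta$ is negative, and it also occurs as a second and as a third entry of points of $\mathcal X$. So each of these two coordinates takes both signs on $\mathcal X$. If $\eta\in I_1$, then $\eta$ is interior to $I_1$. For $\xi\in\mathcal X$ and small $t>0$, there is therefore a point $(\eta',\alpha,0)\in\mathcal X$ with $(1-t)\eta'+t\xi_1=\eta$. The corresponding convex combination with $\xi$ gives a point of $\Sigma(\eta)$ whose second entry is $t\xi_3$. This can have either sign. The argument for $I_2$ is the same.

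*Step 3.* Apply the weight $P$ until, by (F2), all entries of the optimal plan are smaller than $\delta$ in modulus. Apply the first input of that plan. Let $(\alpha,\beta,0)$ be the least multiple of the shifted plan.

If $\alpha\beta=0$, this plan is selectable by Steps 1 and 2. Select it.

If $\alpha\beta\ne0$, use the cost
$$\|v\|^2+M\operatorname{dist}\big(v,\mathbb R(\alpha,\beta,0)\big)^2 .$$
As $M\to\infty$, its minimizer $(\alpha_M,\beta_M,e_M)$ tends to $(\alpha,\beta,0)$, which is the unique feasible point of least norm on that line. At the next step, the last state entry is $\alpha_M$, and $(\beta_M,e_M,0)$ is feasible. For large $M$, Step 1 applies to this plan:

- If $\alpha\in I$, then $\alpha$ is interior to $I$, so $\alpha_M\in I$.
- If $\alpha\notin I$, then $\Sigma(\alpha)$ contains $(\beta,0)$ and crosses the first axis by Step 2. Since $\alpha$ is interior to $I_1$, convexity shows that every point of $\Sigma(\alpha)$ is a limit of points of $\Sigma(\alpha_M)$. The line $\mathbb R(\beta_M,e_M)$ tends to the first axis, so $\Sigma(\alpha_M)$ crosses it.

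Fix such an $M$ with $|\beta_M|<\delta$, and at the next step select the least multiple of $(\beta_M,e_M,0)$.

In both cases we reach a state whose last entry lies in $[-\delta,\delta]$, and at which a plan $(e,0,0)$ is feasible. Its least multiple is selectable by Steps 1 and 2. After it is applied, the zero plan is feasible by (F1), and (F3) completes the proof. $\square$

## 5. Dead-beat MPC with polyhedral constraints

For polyhedral constraints, a constraint through the origin can be put to use. It confines all feasible plans to a pointed cone, and on that cone a quadratic cost can act as an exact penalty.

Suppose that the origin is not interior to $\mathcal X\times\mathcal U$. Then a nonzero linear function is nonnegative on $\mathcal X$, or one of $\pm u$ is nonnegative on $\mathcal U$. In canonical coordinates this inequality reads
$$c_ry_{t+r}+\dots+c_ny_{t+n}\ge0,\qquad c_r\ne0, \tag{14}$$
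where $0\le r\le n$, and $c_n=0$ in the case of a state constraint. Define
$$L=\sum_{j=r}^nc_jA_{db}^{\,j-r},\qquad D=\operatorname{diag}(\gamma,\dots,\gamma^n),\qquad P=L^TD(I_n+\mathbf 1\mathbf 1^T)DL, \tag{15}$$
where $\mathbf 1$ is the vector of ones. Geometric weights are used with 1-norm costs in [8]. Here the rank-one term plays the role of the 1-norm.

We use Hoffman's bound [12]: for every matrix $G$ there is $H>0$ such that
$$\operatorname{dist}_\infty\big(z,\{z':Gz'\le h\}\big)\le H\|(Gz-h)_+\|_\infty$$
for all $z$, and all $h$ for which the set is nonempty.

**Theorem 4.** *Consider (1)–(2), where $\mathcal X$ is a polyhedron and the origin is on the boundary of $\mathcal X\times\mathcal U$. Apply the terminal-cost MPC with $\mathcal X_f=\mathcal O$ and the weight (15). Then, for all sufficiently large $\gamma$:*

1. *$P$ is a Lyapunov weight;*
2. *from every feasible initial state, the closed loop reaches the origin in the least number of steps permitted by the constraints, which is at most $2n$.*

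***Proof.*** 1) The matrix $L$ is upper triangular with diagonal $c_r$, and it commutes with $A_{db}$. Thus $P>0$, and
$$\|A_{db}v\|_P^2\le(n+1)\|DA_{db}Lv\|^2\le\frac{n+1}{\gamma^2}\|DLv\|^2\le\frac{n+1}{\gamma^2}\|v\|_P^2 .$$
It suffices to take $\gamma^2>n+1$.

2) Put $z=Lv$. The entry $z_i$ is the left side of (14) at prediction step $n+i-1-r$, when the plan is continued by the dead-beat law. This step is nonnegative, and it is at least one in the case of a state constraint. Hence $z\ge0$ for every feasible plan.

Call the index of the last nonzero entry of a vector its *length*, the zero vector having length zero. The vectors $v$ and $z$ have the same length. Let $m(x)$ be the least length of a plan in $\Pi(x)$. We show that the optimal plan has length $m(x)$.

For $1\le l\le n$, the polyhedron
$$\{z\in L\Pi(x):\ z_i\le0\text{ for }i\ge l\}$$
depends on $x$ only through the right-hand sides of its inequalities. Let $H$ be a common Hoffman constant for these $n$ systems, and take $\gamma\ge2H+1$.

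Suppose that the optimal $z$ has length $l>m(x)$. The $l$-th polyhedron is nonempty, and $z$ violates only its inequality $z_l\le0$. So there is a feasible $z+d$ with
$$d_l=-z_l,\qquad d_i=0\ \ (i>l),\qquad|d_i|\le Hz_l\ \ (i<l).$$
The cost is $f(z)=\sum_i\gamma^{2i}z_i^2+\sigma^2$, where $\sigma=\sum_i\gamma^iz_i>0$. Since $z\ge0$,
$$2\gamma^i\sigma\le\frac{\partial f}{\partial z_i}=2\gamma^i(\gamma^iz_i+\sigma)\le4\gamma^i\sigma .$$
Consequently,
$$\nabla f(z)^Td\le2\sigma z_l\Big(-\gamma^l+2H\sum_{i<l}\gamma^i\Big)<2\sigma z_l\gamma^l\Big(-1+\frac{2H}{\gamma-1}\Big)\le0,$$
which contradicts optimality.

By (F1), $m(x(k))$ therefore falls by at least one at each step until it is zero. By (F3), the origin is reached within $n+m(x(0))\le2n$ steps.

Conversely, a trajectory that satisfies the constraints and reaches the origin in $T\le2n$ steps gives a feasible plan of length at most $(T-n)_+$. So $n+m(x(0))$ is the minimum time when $m(x(0))\ge1$. When $m(x(0))=0$, the controller is the linear dead-beat law. This law appends only zeros to the initial string, so no control is faster. $\square$

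## 6. Numerical example

The following example shows that Theorem 2 does not extend to $n=3$, and that the choice of weight in Theorem 4 matters. All values are exact. Take the open-loop stable plant
$$A=\frac1{16}\begin{bmatrix}0&4&0\\0&0&4\\-3&4&1\end{bmatrix},\qquad B=\frac1{16}\begin{bmatrix}0\\0\\1\end{bmatrix},$$
with $\mathcal X=\mathbb R^3$, $\mathcal U=[0,20]$, $\mathcal X_f=\mathcal O$ and $x(0)=(8,8,8)$. Here $K_{db}=[-3\ \ 4\ \ 1]$. Every prediction from $x(0)$ has the form
$$x(i|0)=4^{-i}(\eta_i,\eta_{i+1},\eta_{i+2}),\qquad u(i|0)=4^{-i}(3\eta_i-4\eta_{i+1}-\eta_{i+2}+4\eta_{i+3}),$$
with $\eta_0=\eta_1=\eta_2=8$. The constraint $u(1|0)\ge0$ reads
$$4\eta_4-\eta_3\ge8. \tag{16}$$

### 6.1. A Lyapunov weight that is not dead-beat

Let
$$x^TPx=(4x_2-x_1)^2+(x_1-2x_2)^2+(3x_2-4x_3)^2 .$$
The leading principal minors of $P-A_{db}^TPA_{db}$ are $2$, $87/4$ and $2451/64$, so $P$ is a Lyapunov weight.

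By (16), the cost is at least $64\cdot4^{-6}$, with equality only for $(\eta_3,\eta_4,\eta_5)=(8,4,3)$. This plan, continued by the dead-beat law, has the inputs
$$16,\quad0,\quad0,\quad5/64,\quad0,\quad9/1024 .$$
It is feasible, hence optimal, and it gives $x(1)=x(0)/4$. The same argument applies at each later step, with all quantities scaled down. Therefore
$$x(k)=4^{-k}(8,8,8)\ne0\qquad\text{for all }k.$$

### 6.2. The time-optimal weight

The choice $(\eta_3,\eta_4,\eta_5)=(4,3,0)$ has the inputs
$$0,\quad0,\quad5/16,\quad0,\quad9/256,$$
and reaches the origin in five steps. The controller of Section 6.1 postpones a scaled copy of this maneuver by one step at every sampling instant.

Four steps are impossible. They would require $\eta_4=\eta_5=\eta_6=0$. Then (16) gives $\eta_3\le-8$, while $u(3|0)\ge0$ gives $\eta_3\ge0$. By Theorem 4, the weight (15) with large $\gamma$, transformed to the present coordinates, settles this state in exactly five steps.

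## 7. Conclusion

When the origin may lie on the constraint boundary, the reach of dead-beat MPC for single-input systems depends on the dimension. The scheme of [1] works with every Lyapunov weight for $n\le2$. For $n=3$ it can fail, and three changes of the weight repair it for a given initial state. For $n\ge4$ there are constraints and a feasible state for which no horizon, terminal set or cost allowed by Definition 1 works. For polyhedral constraints with the origin on the boundary, the original quadratic program attains the minimum time once its weight is suitably chosen. It remains open whether, for $n=3$ and non-polyhedral constraints, one constant weight always suffices.
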